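\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How accurately can a spectral symbol predict eigenvalues on an unbounded domain? Sharp lower bounds on horns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Adriani, Schiavoni-Piazza, Serra-Capizzano and Tablino-Possio showed that the usual spectral symbol describes the discrete Laplacian on the unbounded domain $x>0$, $0<y<\min(1,x^{-2})$. We determine how accurate this description is. Consider the horns $0<y<\min(1,x^{-1/\beta})$, $0<\beta<1$, with mesh size $h=1/n$ and a constant Hermitian block stencil of finite first moment. We prove that the eigenvalue counting function has a second term $n^{1+\beta}\Phi(\lambda)$, in $L^1$ and, for banded stencils, uniformly. The function $\Phi$ is nonzero whenever the stencil couples different rows of the grid. The mean eigenvalue error is then of exact order $h^{1-\beta}$, which is $h^{1/2}$ on the domain above.

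On that domain, smooth corrections cannot remove the error. For every banded elliptic scheme, $P_1$, $Q_1$ and $P_2$ Finite Elements included, $\Phi$ has singularities at least as strong as a square root on a dense subset of the low spectrum. Hence the normalized error surface is not bounded in $C^\alpha$ for any $\alpha>1/2$, even when both Fourier variables are retained. For the five-point and $Q_1$ schemes, on $(0,4)$ and $(0,8/3)$ respectively, $\Phi$ is multifractal: its H\"older exponent at $2-2\cos\pi s$ is $\frac12+\frac{1+\beta}{\tau(s)}$, where $\tau(s)$ is the irrationality exponent of $s$.

\medskip\noindent
\textit{Keywords} Unbounded domains, Spectral distribution of matrix-sequences, GLT theory, Two-term asymptotics, Lower bounds.

\section{Introduction}

A constant coefficient PDE or fractional differential equation (FDE), discretized on the nodes of a uniform grid lying in a planar domain $\Omega$, produces a principal submatrix $A_n$ of a two-level block Toeplitz matrix. Its generating function $f$ is expected to be the spectral symbol of $\{A_n\}_n$. Informally, the eigenvalues of $A_n$ should be close to a uniform sampling of the eigenvalues of $f$.

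For bounded domains this belongs to the theory of reduced Generalized Locally Toeplitz (GLT) sequences \cite{Barb}. The paper \cite{ASST} reaches unbounded domains by exhaustion, using approximating classes of sequences (a.c.s.) and their generalization (g.a.c.s.), and \cite{AS} builds a $*$-algebra on this idea. These are limit theorems. The experiments in \cite[Section 5.3]{ASST} suggest that more could be true: the agreement is good, the irregularity of the errors is attributed to the monotone rearrangement of the symbol, and a much smoother error surface is expected if all the variables are kept.

We study these quantitative questions on the horns of finite area
\[
\Omega_\beta=\{(x,y):\ x>0,\ 0<y<\min(1,x^{-1/\beta})\},\qquad 0<\beta<1 .
\]
The test domain of \cite{ASST} is $\Omega_{1/2}$. Let $h=1/n$, let $d_n$ be the number of nodes, and let $N$ be the distribution function of $f$. For a banded Hermitian stencil on $\Omega_{1/2}$, Theorem \ref{thm:two} gives
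\begin{equation}\label{eq:intro}
\#\{j:\lambda_j(A_n)\le\lambda\}=d_nN(\lambda)+n^{3/2}\Phi(\lambda)+O(n^{6/5}\log n),
\end{equation}
uniformly in $\lambda$. If the scheme is also elliptic, this has three consequences.
\begin{itemize}
\item The mean error of the symbol is asymptotic to $c\,h^{1/2}$ with $c>0$, whereas it is $O(h\log(1/h))$ on every bounded truncation of the horn.
\item The low eigenvalues cannot be described up to $o(h^{1/2})$ by adding to the symbol $h^{1/2}$ times a uniformly $C^\alpha$ function of $(\theta_1,\theta_2)$ with $\alpha>1/2$. This holds for every ordering of the eigenvalues.
\item Distribution functions that depend on $n$ but stay bounded in $C^r$, $r\ge2$, cannot reach the accuracy $o(h^{r/(2r-1)})$ on any interval of the low spectrum. This exponent is attained for the five-point and $Q_1$ schemes, and it tends to $1/2$ as $r\to\infty$.
\end{itemize}
The reason is that about $n^{1+\beta}$ nodes lie where the horn is only a few cells high. There the grid is a union of long strips. Each strip has its own band edges, and together these edges are dense. Most of the work consists in proving that the resulting singularities are not cancelled by the infinitely many other strips.

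The closest earlier results are of three kinds. For the continuous Dirichlet Laplacian on horns, slicing into strips and two-term formulas are due to van den Berg \cite{vdB} and to van den Berg and Lianantonakis \cite{vdBL}; see also \cite{LP} for fractal strings. There the large parameter is the energy, whereas here the second coefficient is a function of the energy at the scale of the mesh. For multilevel Toeplitz matrices on dilates of bounded regular sets, second-order Szeg\H o theorems give a term of the order of the boundary, for smooth test functions \cite{Dok}. For one-level Toeplitz matrices with simple-loop symbols, the eigenvalues have expansions with smooth coefficients \cite{BBGM}, which underlie matrix-less eigensolvers \cite{EGS}. Such expansions can fail at a degenerate extremum of the symbol \cite{Err}; in our setting the obstruction comes from the domain and is present on whole intervals. We know of no earlier rate, second term or lower bound for the matrices of \cite{ASST}.

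Two ideas are borrowed. Almost additivity of counting functions is standard in the theory of the integrated density of states \cite{LMV}. The link between H\"older exponents and rational approximation follows Jaffard's work on Riemann's function and Davenport series \cite{J96,J04}; compare \cite{CPR} for fractional integrals of modular forms.

Sections \ref{sec:prel} and \ref{sec:toep} fix the notation and treat strips and staircases. Section \ref{sec:main} proves the two-term law and the two theorems on the regularity of $\Phi$. Section \ref{sec:appl} derives the lower bounds for the constant coefficient examples of \cite{ASST}, and Section \ref{sec:end} lists what remains open.

\section{Spectral distribution and counting functions}\label{sec:prel}

For a Hermitian matrix $A$, let $\cN_A(\lambda)$ be the number of its eigenvalues in $(-\infty,\lambda]$. For a continuous Hermitian-valued function $g$ on $[-\pi,\pi]^d$, put
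\[
N_g(\lambda)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\cN_{g(\theta)}(\lambda)\,d\theta .
\]
If $g$ is $p\times p$ and $A_n$ is Hermitian of order $pd_n$, then $\{A_n\}_n\sim_\lambda g$ means that $\cN_{A_n}/d_n\to N_g$ at the continuity points of $N_g$. In particular, $N_g$ is the same for all $p\times p$ symbols of the sequence.

We measure errors in two modes, which are treated together.
\begin{itemize}
\item[(U)] $\|\cdot\|$ is the supremum norm on $\R$, and $|B|_*$ is the rank of $B$.
\item[(M)] $\|\cdot\|$ is the norm of $L^1(\R)$, and $|B|_*$ is the trace norm of $B$.
\end{itemize}
In both modes $|\cdot|_*$ is subadditive. For Hermitian matrices of equal order, the inequalities of Weyl and Lidskii \cite[Chapter III]{Bh} give
\begin{equation}\label{eq:pert}
\|\cN_A-\cN_B\|\le|A-B|_* .
\end{equation}

\begin{defn}
The H\"older exponent of a function $F$ at $x_0$ is the supremum of the $\alpha$ for which $|F(x)-P(x)|\le C|x-x_0|^\alpha$ near $x_0$, for some polynomial $P$. The irrationality exponent $\tau(s)\in[2,\infty]$ is the supremum of the $\tau$ for which $|s-a/q|<q^{-\tau}$ holds for infinitely many pairs $(a,q)\in\Z\times\mathbb N$. Thus $\tau(s)=\infty$ for rational $s$.
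\end{defn}

The letters $c,C$ denote positive constants, and $X\lesssim Y$ means $X\le CY$. Constants may depend on $f$, on $\beta$ and on fixed compact sets.

\section{Toeplitz matrices on strips and staircases}\label{sec:toep}

Let $f(\theta)=\sum_{z\in\Z^2}f_z e^{iz\cdot\theta}$ take values in the Hermitian $p\times p$ matrices. We write $\theta=(\theta_1,\theta_2)=(\xi,\eta)$ and $N=N_f$. For finite $\Lambda\subset\Z^2$, let $T_\Lambda(f)=(f_{x-y})_{x,y\in\Lambda}$, and let $\cN_\Lambda$ be its counting function. The one-level Toeplitz matrix with $k$ block rows generated by $g$ is $T_k(g)$.

\begin{defn}
The symbol $f$ is admissible, in a given mode, if
\[
C_f:=\sum_{z}(|z_1|+|z_2|)\,|f_z|_*<\infty .
\]
\end{defn}

In mode (U) this means that $f$ is a trigonometric polynomial. Mode (M) also allows FDE symbols such as $|2\sin(\xi/2)|^\gamma+|2\sin(\eta/2)|^\gamma$, $1<\gamma<2$, whose coefficients lie on the axes and are $O(|z|^{-1-\gamma})$.

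The strip of height $k$ is described by
\[
c_k(\xi,\lambda)=\cN_{T_k(f(\xi,\cdot))}(\lambda),\qquad
\nu_k(\lambda)=\frac1{2\pi}\int_{-\pi}^{\pi}c_k(\xi,\lambda)\,d\xi .
\]

\begin{lem}\label{lem:strip}
Let $f$ be admissible and let $R$ be a rectangle with $a$ columns and $k$ rows. Then, for every $\xi$,
\[
\|c_k(\xi,\cdot)-kN_{f(\xi,\cdot)}\|\le C_f,\qquad
\|\nu_k-kN\|\le C_f,\qquad
\|\cN_R-a\nu_k\|\le C_fk .
\]
\end{lem}

\begin{proof}
Let $g$ be a continuous Hermitian-valued one-level symbol. The matrix $T_{Ma}(g)$ differs from the direct sum of $M$ copies of $T_a(g)$ in at most $M|m|$ blocks equal to $g_m$, for each $m$. Apply \eqref{eq:pert}, divide by $M$ and let $M\to\infty$. The block Szeg\H o theorem \cite{Til} says that $\{T_M(g)\}_M\sim_\lambda g$. By right continuity in mode (U), and by Fatou's lemma in mode (M), we obtain
\[
\|\cN_{T_a(g)}-aN_g\|\le\sum_m|m|\,|g_m|_* .
\]
The choice $g=f(\xi,\cdot)$ gives the first bound, and integration in $\xi$ gives the second. For the third, take $g(\xi)=T_k(f(\xi,\cdot))$ and note that $|g_m|_*\le k\sum_{z_2}|f_{(m,z_2)}|_*$.
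\end{proof}

A \emph{staircase} of width $W$ with $M$ rows is a set $\{(i,j):1\le j\le M,\ 1\le i\le\ell_j\}$ with $W=\ell_1\ge\dots\ge\ell_M\ge1$.

\begin{lem}\label{lem:stair}
For such a staircase $\Lambda$ and admissible $f$,
\[
\big\|\cN_\Lambda-|\Lambda|N\big\|\le2C_f(W+M)(1+\log_2M).
\]
\end{lem}

\begin{proof}
Remove the rectangle $[1,\ell_m]\times[1,m]$, where $m=\lceil M/2\rceil$. What is left consists of at most two translated staircases, each with at most $M/2$ rows. Their widths add up to at most $W$, and their numbers of rows to at most $M$. By induction, $\Lambda$ is partitioned into rectangles, of sizes $a_i\times b_i$, with $\sum(a_i+b_i)\le(W+M)(1+\log_2M)$.

In an $a\times b$ rectangle, at most $|z_1|b+|z_2|a$ points $x$ have $x+z$ outside it. By \eqref{eq:pert}, decoupling the rectangles therefore costs at most $C_f\sum(a_i+b_i)$. By Lemma \ref{lem:strip}, the counting function of the $i$-th rectangle is within $C_f(a_i+b_i)$ of $a_ib_iN$.
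\end{proof}

\section{Main results}\label{sec:main}

As in \cite{ASST}, where the step is called $1/(n+1)$, we keep the block rows and columns whose nodes belong to the domain:
\[
\Lambda_n=\{x\in\Z^2:x/n\in\Omega_\beta\},\qquad d_n=|\Lambda_n|,\qquad A_n=T_{\Lambda_n}(f).
\]
The set $\Lambda_n$ is a staircase with rows $\ell_j=\lceil n^{1+\beta}j^{-\beta}\rceil-1$, $1\le j<n$. Hence $d_n=n^2/(1-\beta)+O(n^{1+\beta})$. Define
\begin{equation}\label{eq:Phi}
\Phi=\sum_{k\ge1}w_k(\nu_k-kN),\qquad w_k=k^{-\beta}-(k+1)^{-\beta}.
\end{equation}
Since $\sum w_k=1$, the series converges in norm by Lemma \ref{lem:strip}. All its terms vanish outside a fixed compact interval.

\begin{thm}\label{thm:two}
Let $0<\beta<1$ and let $f$ be admissible in mode \textup{(U)} or \textup{(M)}. In that mode,
\begin{equation}\label{eq:two}
\big\|\cN_{A_n}-d_nN-n^{1+\beta}\Phi\big\|=O\big(n^{\frac{2(1+\beta)}{2+\beta}}\log n\big).
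\end{equation}
Moreover, with $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{eq:mom}
\int\Phi(\lambda)\,d\lambda=0,\qquad
\int\lambda\,\Phi(\lambda)\,d\lambda=\frac12\sum_z\|f_z\|_F^2\sum_{j=1}^{|z_2|}j^{-\beta}.
\end{equation}
In particular, $\Phi$ is nonzero in $L^1$ whenever $f$ depends on $\theta_2$.
\end{thm}

\begin{proof}
Let $K=\lceil n^{(1+\beta)/(2+\beta)}\rceil$, so that $K<n$ for large $n$. Split $\Lambda_n$ into the rectangles $(\ell_{k+1},\ell_k]\times[1,k]$, $1\le k<K$, and the staircase $\Lambda'$ formed by the first $\ell_K$ columns. All columns to the right of column $\ell_{k+1}$ have height at most $k$. So at most $k|z_1|$ pairs $(x,x+z)$ cross the corresponding cut, and all the cuts together cost $O(K^2)$. Lemmas \ref{lem:strip} and \ref{lem:stair} give, in norm,
\[
\cN_{A_n}=\sum_{k<K}(\ell_k-\ell_{k+1})\nu_k+|\Lambda'|N+O\big(K^2+(\ell_K+n)\log n\big).
\]
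Subtract $d_nN$, using $d_n=|\Lambda'|+\sum_{k<K}k(\ell_k-\ell_{k+1})$. Since $\ell_k-\ell_{k+1}=n^{1+\beta}w_k+O(1)$ and $\sum_{k\ge K}w_k=K^{-\beta}$,
\[
\sum_{k<K}(\ell_k-\ell_{k+1})(\nu_k-kN)=n^{1+\beta}\Phi+O(K+n^{1+\beta}K^{-\beta}).
\]
Each of $K^2$, $n$, $\ell_K$ and $n^{1+\beta}K^{-\beta}$ is $O(n^{2(1+\beta)/(2+\beta)})$. This proves \eqref{eq:two}.

The measures $d\nu_k$ and $k\,dN$ have the same mass and the same first moment. Taking the trace of $T_k(f(\xi,\cdot))^2$ and using Parseval's identity,
\[
\int\lambda^2\,d(\nu_k-kN)=-\sum_z\min(k,|z_2|)\,\|f_z\|_F^2 .
\]
Integration by parts and the identity $\sum_kw_k\min(k,m)=\sum_{j=1}^m j^{-\beta}$ yield \eqref{eq:mom}.
\end{proof}

\subsection{Dense singularities for elliptic schemes}

\begin{defn}
Let $f$ be a Hermitian-valued trigonometric polynomial, with smallest eigenvalue $E(\theta)$. We call $f$ elliptic if $E(\theta)\ge c|\theta|^2$ on $[-\pi,\pi]^2$ and $0$ is a simple eigenvalue of $f(0)$.
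\end{defn}

\begin{thm}\label{thm:rough}
Let $f$ be elliptic and $1/2\le\beta<1$. There are $\lambda_0>0$ and a dense set of points $e\in(0,\lambda_0)$ such that
\[
\liminf_{\delta\downarrow0}\frac{\Phi(e+\delta)-\Phi(e-\delta)}{\sqrt\delta}>0 .
\]
In particular, for $\alpha>1/2$, $\Phi$ is not of class $C^\alpha$ on any subinterval of $(0,\lambda_0)$.
\end{thm}

A band edge of one strip contributes $c\sqrt\delta$ to this increment. Lemma \ref{lem:strip} bounds the loss caused by the other strips only by $C\delta^\beta$, which is not enough when $\beta=1/2$. We therefore need to control the slopes of the bands.

Choose $\lambda_0$ so small that all the other eigenvalues of $f$ exceed $\lambda_0$ everywhere, and that $\{E\le\lambda_0\}$ lies in a disc where $E$ is analytic with positive definite Hessian. Then $N$ is smooth on $(0,\lambda_0)$. Call $(\xi,\lambda)$ \emph{regular} if $\min_\eta E(\xi,\eta)<\lambda<\lambda_0$. Regular pairs form an open set. At such a pair, $E(\xi,\eta)=\lambda$ has exactly two solutions $\eta_-<\eta_+$, and
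\[
\varphi(\xi,\lambda):=N_{f(\xi,\cdot)}(\lambda)=\frac{\eta_+-\eta_-}{2\pi}
\]
is analytic. Let $E_\xi^\pm$ and $E_\eta^\pm$ be the partial derivatives of $E$ at $(\xi,\eta_\pm)$, so that $E_\eta^-<0<E_\eta^+$. Implicit differentiation gives $2\pi\partial_\lambda\varphi=1/|E_\eta^+|+1/|E_\eta^-|>0$ and
\begin{equation}\label{eq:v}
v:=-\frac{\partial_\xi\varphi}{\partial_\lambda\varphi}=m_+E_\xi^++m_-E_\xi^-,
\end{equation}
where the weights $m_\pm$ are determined by $m_++m_-=1$ and $m_+E_\eta^++m_-E_\eta^-=0$.

For fixed $\lambda$, the regular $\xi$ form an interval, at whose ends $\varphi\to0$. So $\varphi(\cdot,\lambda)$ has an interior maximum and only isolated critical points. The coarea formula gives $2\pi N'(\lambda)=\int\partial_\lambda\varphi\,d\xi$, the integral being taken over this interval.

By Rellich's theorem \cite[Chapter II, Section 6]{Ka}, the eigenvalues of the analytic Hermitian family $T_k(f(\xi,\cdot))$ can be labelled as real analytic \emph{branches} $\mu(\xi)$, with analytic unit eigenvectors $u(\xi)$. Their slopes $\mu'=u^*T_k(\partial_\xi f)u$ are bounded independently of $k$.

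\begin{lem}\label{lem:slope}
If $\lambda_0$ is small enough, then $\mu'(\xi)-v(\xi,\mu(\xi))\to0$ as $k\to\infty$. The convergence is uniform over all branches and all $\xi$ for which $(\xi,\mu(\xi))$ lies in a fixed compact set of regular pairs.
\end{lem}

\begin{proof}
Write $\hat u(\eta)=\sum_ju_je^{ij\eta}$. We first show that, for regular $(\xi,\lambda)$, the number $\lambda$ is not an eigenvalue of the Toeplitz operator generated by $f(\xi,\cdot)$ on either half-line.

The only real zero of $\det f(0,\eta)$, modulo $2\pi$, is a double zero at $0$. Choose $\rho>0$ so that there is no other zero in $|\operatorname{Im}\eta|\le\rho$. Regular pairs are close to $(0,0)$ when $\lambda_0$ is small. By Rouch\'e's theorem, the only zeros of $\det(f(\xi,\eta)-\lambda I)$ in this strip are then $\eta_\pm$. Also, $(f-\lambda I)^{-1}$ is bounded on the boundary of the strip, uniformly as $\lambda_0\to0$.

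Suppose that $u$ is a unit eigenvector on a half-line, extended by zero. Then $(f-\lambda I)\hat u$ is a trigonometric polynomial with bounded degree and bounded coefficients. So $\hat u$ extends meromorphically to the strip. It has no real poles, because $\hat u\in L^2$, and hence no poles at all. The maximum principle gives $|\hat u|\le C$. Together with $\|u\|_2=1$, this yields
\[
\lambda=\frac1{2\pi}\int_{-\pi}^\pi\hat u^*f\hat u\,d\eta\ \ge\ \frac c{2\pi}\int_{-\pi}^\pi\eta^2|\hat u|^2\,d\eta\ \ge\ c',
\]
with $c'>0$ independent of $\lambda_0$. We exclude this by taking $\lambda_0<c'$.

Now let $(\xi_k,\lambda_k)$ tend to a regular pair $(\xi,\lambda)$ along a sequence $k\to\infty$, and let $u_k$ be a unit eigenvector of $T_k(f(\xi_k,\cdot))$ for $\lambda_k$. Seen from either end, every weak limit of $u_k$ solves a half-line eigenvalue equation, so it is zero. Hence the entries of $u_k$ at bounded distance from the ends tend to zero, and $(f(\xi,\cdot)-\lambda I)\hat u_k\to0$ in $L^2$.

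It follows that $\hat u_k$ concentrates at $\eta_\pm$, in the directions of the unit null vectors $y_\pm$ of $f(\xi,\eta_\pm)-\lambda I$. Along a subsequence there are thus $a_\pm\ge0$ with $a_++a_-=1$ such that, for every continuous matrix function $g$,
\[
u_k^*T_k(g)u_k\to a_+\,y_+^*g(\eta_+)y_++a_-\,y_-^*g(\eta_-)y_- .
\]
With $X=\operatorname{diag}(1,\dots,k)\otimes I_p$ we have $T_k(\partial_\eta f)=i[X,T_k(f)]$, and this commutator has zero expectation in an eigenvector. Since $y_\pm^*(\partial_\eta f)y_\pm=E_\eta^\pm$, we get $a_+E_\eta^++a_-E_\eta^-=0$, that is, $a_\pm=m_\pm$. Taking $g=\partial_\xi f$ and using \eqref{eq:v}, we find that the slopes tend to $v(\xi,\lambda)$. Uniformity follows by compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
\emph{Step 1: band edges are dense.} Fix $\lambda^*\in(0,\lambda_0)$ and a maximum point $\xi^*$ of $\varphi(\cdot,\lambda^*)$. Since $|c_k-k\varphi|\le C$ and $\partial_\lambda\varphi>0$, there are branches $\mu_k$ with $\mu_k(\xi^*)\to\lambda^*$.

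Let $a>0$ be small, so that $\varphi(\xi^*\pm a,\lambda^*)<\varphi(\xi^*,\lambda^*)$ and, for large $k$, the graphs of $\mu_k$ over $[\xi^*-a,\xi^*+a]$ stay in a compact rectangle of regular pairs. By Lemma \ref{lem:slope},
\[
\frac d{d\xi}\varphi(\xi,\mu_k(\xi))=\partial_\lambda\varphi\cdot(\mu_k'-v)\to0
\]
uniformly on this interval. Hence $\varphi(\xi^*\pm a,\mu_k(\xi^*\pm a))\to\varphi(\xi^*,\lambda^*)$, which forces $\liminf_k\mu_k(\xi^*\pm a)>\lambda^*$. So for some large $k=k_*$ the branch has an interior minimum, with value $e$ satisfying $|e-\lambda^*|\le Ca$. Near this minimum the branch grows at most quadratically, and therefore
\begin{equation}\label{eq:edge}
\nu_{k_*}(e+\delta)-\nu_{k_*}(e-\delta)\ge c\sqrt\delta\qquad\text{for small }\delta .
\end{equation}
The points $e$ obtained in this way are dense in $(0,\lambda_0)$.

\emph{Step 2: wide strips lose little.} Fix such an $e$, and let $\Delta_k(\delta)$ be the increment of $\nu_k-kN$ from $e-\delta$ to $e+\delta$. We claim that for every $\eps>0$ there are $k_0$ and $\delta_0$ with
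\begin{equation}\label{eq:loss}
\Delta_k(\delta)\ge-8\eps k\delta\qquad(k\ge k_0,\ 0<\delta\le\delta_0).
\end{equation}
Away from the critical points of $\varphi(\cdot,e)$ we have $|\partial_\xi\varphi|/|v|=\partial_\lambda\varphi$. Using Riemann sums, choose finitely many non-overlapping compact intervals $[a_m,b_m]$ of regular $\xi$, and numbers $V_m>\max_{[a_m,b_m]}|v(\cdot,e)|$, such that
\[
\sum_m\frac{|\varphi(b_m,e)-\varphi(a_m,e)|}{V_m}>2\pi(N'(e)-\eps).
\]
By Lemma \ref{lem:slope}, for large $k$ and small $\delta_0$, every branch satisfies $|\mu'(\xi)|\le V_m$ whenever $\xi\in[a_m,b_m]$ and $|\mu(\xi)-e|\le\delta_0$.

Put $J=(e-\delta,e+\delta]$. At least $|c_k(b_m,y)-c_k(a_m,y)|$ branches cross the level $y$ over $[a_m,b_m]$. Consequently,
\begin{align*}
2\pi\big(\nu_k(e+\delta)-\nu_k(e-\delta)\big)
&\ge\sum_m\frac1{V_m}\sum_\mu\int_{a_m}^{b_m}\mathbf 1_J(\mu)\,|\mu'|\,d\xi\\
&\ge\sum_m\frac1{V_m}\int_J|c_k(b_m,y)-c_k(a_m,y)|\,dy\\
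&\ge2\delta\,\big(2\pi k(N'(e)-2\eps)-C_\eps\big).
\end{align*}
The last line uses $|c_k-k\varphi|\le C$ and the continuity of $\varphi$, after reducing $\delta_0$. For large $k$ we have $C_\eps\le2\pi k\eps$, and for small $\delta$ we have $N(e+\delta)-N(e-\delta)\le2\delta(N'(e)+\eps)$. This proves \eqref{eq:loss}.

\emph{Step 3: summation.} We may take $k_0>k_*$. For every $k$ we have $|\Delta_k|\le2C_f$ and, since $\nu_k$ is nondecreasing, $\Delta_k\ge-Ck\delta$. Combining these bounds with \eqref{eq:edge}, \eqref{eq:loss} and $w_k\le k^{-1-\beta}$,
\begin{align*}
\Phi(e+\delta)-\Phi(e-\delta)
&\ge cw_{k_*}\sqrt\delta-Ck_0\delta-\sum_{k\ge k_0}w_k\min(8\eps k\delta,2C_f)\\
&\ge cw_{k_*}\sqrt\delta-Ck_0\delta-C(\eps\delta)^\beta .
\end{align*}
Here $c$ and $C$ do not depend on $\eps$. Since $\beta\ge1/2$, a small enough $\eps$ gives the assertion.
\end{proof}

\subsection{Exact regularity for the five-point and $Q_1$ schemes}

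The two scalar symbols tested in \cite{ASST} can be written as
\begin{equation}\label{eq:scalar}
f(\xi,\pi t)=2-2\cos\pi t+\chi(t)(2-2\cos\xi).
\end{equation}
For the five-point (or $P_1$) scheme, $\chi=1$ and we put $\lambda_*=4$. For $Q_1$, $\chi(t)=(1+2\cos\pi t)/3$ and we put $\lambda_*=8/3$.

\begin{thm}\label{thm:multi}
Let $f$ be one of these two symbols and let $0<\beta<1$. Then $\Phi$ is locally of class $C^{1/2}$ on $(0,\lambda_*)$. Its H\"older exponent at $\lambda=2-2\cos\pi s\in(0,\lambda_*)$, $0<s<1$, is
\[
\frac12+\frac{1+\beta}{\tau(s)} .
\]
For $\frac12\le H\le1+\frac\beta2$, the points of exponent $H$ in any subinterval of $(0,\lambda_*)$ form a set of Hausdorff dimension $(2H-1)/(1+\beta)$.
\end{thm}

We begin with an explicit formula for $\Phi$. For $0\le t\le s$, the proportion of $\xi$ with $f(\xi,\pi t)\le\lambda$ is
\[
\psi(s,t)=\frac2\pi\arcsin\frac{\sqrt U}2,\qquad U=\frac{2\cos\pi t-2\cos\pi s}{\chi(t)}\in[0,4).
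\]
For $s<t\le1$ this proportion is zero, since both $f(0,\pi t)$ and $f(\pi,\pi t)$ exceed $\lambda$. From now on $s$ ranges over a compact interval of the values allowed in the theorem. There $\psi$ equals $(s-t)^{1/2}$ times a smooth positive function, and $\psi(s,0)=s$. Define
\[
\cK(s,t)=-\partial_t\psi(s,t),\qquad (Wg)(s)=\int_0^sg(t)\,\cK(s,t)\,dt .
\]
Then $W1=s$, and $W\mathbf 1_{(b,\infty)}=\psi(s,b)$ for $s\ge b$. Moreover,
\begin{equation}\label{eq:ker}
|\partial_s^r\cK(s,t)|\lesssim(s-t)^{-1/2-r}\qquad(0\le r\le3,\ 0\le t<s).
\end{equation}

The matrix $T_{q-1}(f(\xi,\cdot))$ is real symmetric, tridiagonal and Toeplitz, with eigenvalues $f(\xi,\pi j/q)$, $1\le j<q$. Hence $\nu_{q-1}=\sum_{1\le j\le qs}\psi(s,j/q)=W(\lfloor qt\rfloor)$. Also $N=\int_0^s\psi\,dt=W(t)$, and this function is smooth with $N'>0$. With $\{\cdot\}$ the fractional part, \eqref{eq:Phi} becomes
\begin{equation}\label{eq:dav}
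\Phi(\lambda)=N(\lambda)-(WD)(s),\qquad D(t)=\sum_{q\ge2}w_{q-1}\{qt\}.
\end{equation}
So $\Phi$ is essentially a half-integral of a Davenport series. The next lemma is an elementary estimate of the type used for such series in \cite{J04}; we include the proof.

\begin{lem}\label{lem:arith}
For almost every $t\in(0,1)$ the following hold.
\begin{itemize}
\item[(a)] If $b\in(0,1)$ and $\tau(b)<\tau'<\infty$, then $|D(t)-D(b)|\le C_{b,\tau'}|t-b|^{(1+\beta)/\tau'}$.
\item[(b)] If $b=a/q\in(0,1)$ is in lowest terms, then $D=D(b-)-J\mathbf 1_{(b,\infty)}+g$, where $J\ge\beta q^{-1-\beta}$ and
\[
|g(t)|\lesssim q^{\beta-1}|t-b|^\beta+(q|t-b|)^{1+\beta},
\]
with a constant independent of $b$.
\end{itemize}
\end{lem}

\begin{proof}
Let $t$ be irrational, let $I$ be the open interval between $b$ and $t$, and put $x=|t-b|$. Up to sign, $D(t)$ minus the limit of $D$ at $b$ from within $I$ equals
\[
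\sigma=\sum_{m\ge2}w_{m-1}\big(\#\{j:j/m\in I\}-mx\big).
\]
Suppose that $I$ contains no fraction with denominator less than $Q_0$, and that all nonzero vectors of the lattice $\Gamma=\{(m,(j-mb)/x):m,j\in\Z\}$ have length at least $\rho$. We claim that
\begin{equation}\label{eq:sigma}
|\sigma|\lesssim xQ_0^{1-\beta}+Q_0^{-1-\beta}+Q_0^{-\beta}/\rho .
\end{equation}
Since $|\sigma|\le1$, we may assume $Q_0\ge1$. Let $R(Q)=\sum_{m=1}^Q(\#\{j:j/m\in I\}-mx)$. For $Q<Q_0$ we have $|R(Q)|\le xQ^2$.

For any $Q$, the fractions counted in $R(Q)$ correspond to the points of $\Gamma$ in a triangle of area $Q^2/2$ and diameter $\sqrt2Q$, and $\Gamma$ has covolume $1/x$. The linear map taking a reduced basis of $\Gamma$ to the standard basis has norm $O(1/\rho)$. The number of integer points in a planar convex set differs from its area by $O(1+\text{diameter})$. Hence $|R(Q)|\lesssim1+Q/\rho+xQ$. Consecutive weights differ by $O(Q^{-2-\beta})$, so summation by parts proves \eqref{eq:sigma}.

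For (a), there is $c\le1$ with $|j-mb|\ge c|m|^{1-\tau'}$ for all $m\ne0$. We may therefore take $Q_0=\rho=(c/x)^{1/\tau'}$. The bound is $O(x^{1-(1-\beta)/\tau'}+x^{(1+\beta)/\tau'})$, and the second term dominates because $\tau'\ge2$.

For (b), either $j=mb$, and then $q\mid m$, or $|j-mb|\ge1/q$. We may therefore take $Q_0=1/(qx)$ and $\rho=\min(q,Q_0)$, which gives the bound on $g$. Finally, $J=\sum_{i\ge1}w_{iq-1}\ge w_{q-1}\ge\beta q^{-1-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
By \eqref{eq:dav}, it suffices to study $WD$ as a function of $s$.

\emph{Lower bound on the exponent.} Suppose $|g(t)|\lesssim|t-b|^\alpha$ almost everywhere, with $0\le\alpha<1$ and $\alpha\neq1/2$. Put $r=\lfloor\alpha+1/2\rfloor$, $\delta=|s-b|$, and
\[
P(s)=\sum_{i=0}^r(s-b)^i\int_0^bg(t)\,\partial_s^i\cK(b,t)\,dt .
\]
By \eqref{eq:ker}, the range $t>b-2\delta$ contributes $O(\delta^{\alpha+1/2})$ to both $Wg(s)$ and $P(s)$. On the remaining range, Taylor's formula bounds the difference by
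\[
C\delta^{r+1}\int_{2\delta}^\infty y^{\alpha-3/2-r}\,dy\lesssim\delta^{\alpha+1/2}.
\]
The choice $g=D$, $\alpha=0$ gives the $C^{1/2}$ bound, uniformly in $b$. If $\tau(b)<\infty$, take $g=D-D(b)$ and use Lemma \ref{lem:arith}(a) together with $W1=s$. This shows that the exponent at $b$ is at least $\frac12+\frac{1+\beta}{\tau(b)}$.

\emph{Upper bound on the exponent.} Let $b=a/q$ be in lowest terms, and consider the third difference
\[
\Delta_xF=F(b+x)-3F(b)+3F(b-x)-F(b-2x).
\]
If $|g(t)|\le|t-b|^\alpha$ with $0\le\alpha\le2$, then splitting the integral at $b-4x$ and using \eqref{eq:ker} gives
\[
|\Delta_xWg|\lesssim x^{\alpha+1/2}+x^3\int_{4x}^\infty y^{\alpha-7/2}\,dy\lesssim x^{\alpha+1/2}.
\]
On the other hand, $\Delta_xW1=0$ and $\Delta_xW\mathbf 1_{(b,\infty)}=\psi(b+x,b)\ge c\sqrt x$. By Lemma \ref{lem:arith}(b), there is $\eps_0>0$, independent of $q$, such that for $0<x\le\eps_0q^{-2}$
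\begin{equation}\label{eq:third}
|\Delta_xWD|\ge q^{-1-\beta}\sqrt x\,\big(c-C(q^2x)^\beta-C(q^2x)^{1+\beta}\big)\ge c'q^{-1-\beta}\sqrt x .
\end{equation}
Letting $x\to0$ shows that the exponent at a rational point is at most $1/2$.

Let $s_0$ be irrational. Take $\tau'=2$ if $\tau(s_0)=2$, and any $\tau'\in[2,\tau(s_0))$ otherwise. Infinitely many reduced fractions satisfy $\delta:=|s_0-a/q|\le q^{-\tau'}$. For these, \eqref{eq:third} with $x=\eps_0\delta$ gives $|\Delta_xWD|\gtrsim\delta^{1/2+(1+\beta)/\tau'}$. If $WD$ is within $C|s-s_0|^H$ of a polynomial, with $H\le3$, then $|\Delta_xWD|\lesssim\delta^H$. Hence $H\le\frac12+\frac{1+\beta}{\tau'}$, and we let $\tau'\to\tau(s_0)$.

The last assertion follows from the theorem of Jarn\'ik and G\"uting \cite{Gu}: in every interval, $\{s:\tau(s)=\tau\}$ has Hausdorff dimension $2/\tau$.
\end{proof}

\section{Applications and examples}\label{sec:appl}

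The constant coefficient symbols tested in \cite{ASST} are elliptic. For the five-point symbol this is clear, and the $Q_1$ symbol is at least one third of the five-point symbol. For the $4\times4$ symbol $f_{P_2}$ of \cite[Section 5.2]{ASST} (see also \cite{RST}), the leading $3\times3$ block is positive definite everywhere, and
\[
\det f_{P_2}=\tfrac{4096}{81}\,(5-2\cos\xi-2\cos\eta-\cos\xi\cos\eta).
\]
Ellipticity follows by interlacing. For the two scalar symbols we take $\lambda_0\le\lambda_*$.

\subsection{The exact error of the rearranged symbol}

Order the eigenvalues increasingly, and let $f^\dagger(x)=\inf\{\lambda:N(\lambda)\ge px\}$, $0<x\le1$, be the monotone rearrangement of the symbol.

\begin{cor}\label{cor:mean}
Let $0<\beta<1$, and let $f$ be admissible in mode \textup{(M)} and depend on $\theta_2$. Then $\|\Phi\|_{L^1}>0$ and
\[
\frac1{pd_n}\sum_{j=1}^{pd_n}\Big|\lambda_j(A_n)-f^\dagger\Big(\frac j{pd_n}\Big)\Big|
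=\Big(\frac{1-\beta}p\|\Phi\|_{L^1}+o(1)\Big)h^{1-\beta}.
\]
For the symbols \eqref{eq:scalar} and $\beta=1/2$ we have, more precisely,
\begin{equation}\label{eq:exp}
\lambda_j(A_n)=y-\frac{\Phi(y)}{2N'(y)}\,h^{1/2}+O(h^{3/4}),\qquad y=f^\dagger(j/d_n),
\end{equation}
uniformly for $y$ in compact subsets of $(0,\lambda_*)$.
\end{cor}

\begin{proof}
The $L^1$ distance between two distribution functions equals the $L^1$ distance between their quantile functions. Since $f^\dagger$ is bounded and monotone, the mean error is thus $\|\cN_{A_n}-d_nN\|_{L^1}/(pd_n)+O(1/d_n)$. Theorem \ref{thm:two} gives the first formula.

For the second, \eqref{eq:intro} and $N'>0$ give $\lambda_j-y=O(h^{1/2})$. From $\cN_{A_n}(\lambda_j-)<j\le\cN_{A_n}(\lambda_j)$ and the continuity of $N$ and $\Phi$ we get
\[
N(y)=N(\lambda_j)+\tfrac12h^{1/2}\Phi(\lambda_j)+O(h^{4/5}\log n).
\]
Now expand $N$ at $y$ and use $\Phi(\lambda_j)-\Phi(y)=O(h^{1/4})$.
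\end{proof}

For the five-point scheme, \eqref{eq:mom} gives $\int_0^8(\lambda-4)\Phi\,d\lambda=1$, so $\|\Phi\|_{L^1}\ge1/4$. On $\Omega_{1/2}$ the mean error is therefore at least $(\frac18-o(1))h^{1/2}$. By Theorem \ref{thm:multi}, the coefficient in \eqref{eq:exp} is of class $C^{1/2}$ and nowhere twice differentiable.

\begin{rem}
On a truncation $\Omega_\beta\cap\{x<t\}$ with $t$ fixed, Lemma \ref{lem:stair} bounds the mean error by $O(h\log(1/h))$, for every $\beta$. On $\Omega_\beta$ the exponent $1-\beta$ can be arbitrarily small. So the passage to the limit along an exhaustion, on which \cite{ASST} is based, preserves no algebraic rate in general, even for finite area and the five-point Laplacian.
\end{rem}

\subsection{Smooth corrections on the domain $\Omega_{1/2}$}

In this subsection $\beta=1/2$, $f$ is elliptic, and $I\subset(0,\lambda_0)$ is a compact interval of positive length. Let $\Theta_n$ be a uniform $m\times m$ grid in $[-\pi,\pi]^2$, with $m=\lfloor\sqrt{d_n}\rfloor$. Our first statement keeps both Fourier variables and allows any ordering of the eigenvalues.

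\begin{cor}\label{cor:surface}
Let $\alpha>1/2$ and let $\{\gamma_n\}$ be a bounded sequence of real functions in $C^\alpha([-\pi,\pi]^2)$. Consider, with multiplicities, the eigenvalues of $A_n$ that lie in $I$, and the numbers
\[
E(\theta)+h^{1/2}\gamma_n(\theta),\qquad\theta\in\Theta_n,
\]
that lie in $I$. These two lists cannot be matched one-to-one with maximal error $o(h^{1/2})$, even after deleting $o(n^{3/2})$ items from each.
\end{cor}

\begin{proof}
We may assume $\alpha<1$ and, along a subsequence, $\gamma_n\to\gamma\in C^\alpha$ uniformly. Fix $\lambda\in I$. For smooth $\tilde\gamma$, the set $\{E+h^{1/2}\tilde\gamma\le\lambda\}$ is bounded by a curve converging smoothly to $\{E=\lambda\}$. It contains $m^2/(2\pi)^2$ times its area in grid points, up to $O(n)$.

Squeeze $\gamma$ between smooth functions, and use $m^2=d_n+O(n)$ and $d_n\sim2n^2$. The number of $\theta\in\Theta_n$ with $E(\theta)+h^{1/2}\gamma_n(\theta)\le\lambda+o(h^{1/2})$ is then
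\[
d_nN(\lambda)+n^{3/2}\Psi(\lambda)+o(n^{3/2}),\qquad
\Psi(\lambda)=-\frac1{2\pi^2}\int_{\{E=\lambda\}}\frac{\gamma}{|\nabla E|}\,d\ell ,
\]
where $d\ell$ is arc length. If a matching exists, comparison with \eqref{eq:intro} shows that $\Phi-\Psi$ is constant in the interior of $I$. The level curves depend smoothly on $\lambda$, so $\Psi\in C^\alpha(I)$. This contradicts Theorem \ref{thm:rough}.
\end{proof}

In this precise sense, the smooth error surface expected in \cite{ASST} does not exist. The statement concerns one-to-one predictions. We make no claim about the distances to the nearest sample, which are the quantities plotted there.

One may also let the whole symbol depend on $n$. If a scalar symbol $E_n$ converges to $E$ uniformly, and in $C^r$ near $\{E\le\lambda_0\}$, its distribution function is eventually bounded in $C^r(I)$. The last result covers all such choices.

\begin{cor}\label{cor:Cr}
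Let $r\ge2$ be an integer, let $B>\|N\|_{C^r(I)}$, and put
\[
e_n=\inf\Big\{\sup_I|\cN_{A_n}/d_n-G|\ :\ \|G\|_{C^r(I)}\le B\Big\}.
\]
Then $\limsup_n e_n/h^{r/(2r-1)}>0$. For the five-point and $Q_1$ schemes,
\[
c\,h^{r/(2r-1)}\le e_n\le C\,h^{r/(2r-1)}\qquad\text{for all large }n .
\]
\end{cor}

\begin{proof}
Put $\delta_n=h^{1/(2r-1)}$ and $\eps_n=n^{3/2}/d_n\sim\frac12\delta_n^{r-1/2}$. Since $r/(2r-1)<4/5$, formula \eqref{eq:intro} gives $\cN_{A_n}/d_n=N+\eps_n\Phi+o(\delta_n^r)$. Let $\omega_r$ be the $r$-th modulus of smoothness of $\Phi$ on $I$. Taking $r$-th differences, for every fixed $a>0$ we obtain
\begin{equation}\label{eq:mod}
\omega_r(a\delta_n)\le C\sqrt{\delta_n}\,\big(e_n/\delta_n^r+a^r+o(1)\big),
\end{equation}
with $C$ independent of $a$. We also use Marchaud's inequality \cite[Chapter 2, Section 8]{DL}, valid for continuous $\Phi$:
\[
\omega_1(\delta)\le C\delta\Big(\int_\delta^{|I|}\frac{\omega_r(u)}{u^2}\,du+\sup_I|\Phi|\Big).
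\]
Theorem \ref{thm:rough} gives $\omega_1(\delta)\ge c\sqrt\delta$ for small $\delta$.

Suppose $e_n=o(\delta_n^r)$. Then $\Phi$ is a uniform limit on $I$ of continuous functions. Since $\delta_{n+1}/\delta_n\to1$ and $a$ is arbitrary, \eqref{eq:mod} gives $\omega_r(u)=o(\sqrt u)$. Marchaud's inequality then gives $\omega_1(\delta)=o(\sqrt\delta)$, a contradiction.

For the two scalar schemes, Theorem \ref{thm:multi} gives $\omega_r(u)\lesssim\sqrt u$. Splitting Marchaud's integral at $L\delta$ yields
\[
c\sqrt\delta\le C\big(\omega_r(L\delta)+\sqrt{\delta/L}+\delta\big).
\]
With $L$ large and fixed, this shows that $\omega_r(u)\gtrsim\sqrt u$ for all small $u$. Then \eqref{eq:mod} with a small fixed $a$ gives $e_n\gtrsim\delta_n^r$.

Conversely, let $\tilde\Phi$ be a mollification of $\Phi$ at scale $L\delta_n$. Then $\|\eps_n\tilde\Phi\|_{C^r(I)}\le CL^{1/2-r}+o(1)$, so $G=N+\eps_n\tilde\Phi$ is allowed when $L$ is large and fixed. Its error is $O(\eps_n\sqrt{\delta_n})=O(\delta_n^r)$.
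\end{proof}

\section{Conclusions}\label{sec:end}

For the constant coefficient examples on the test domain of \cite{ASST}, the distribution theorem holds with the exact rate $h^{1/2}$. The second term responsible for this rate is singular on a dense subset of the low spectrum. This rules out eigenvalue expansions with smooth coefficients there, and it limits every uniformly smooth correction of the symbol. For the five-point and $Q_1$ schemes, formula \eqref{eq:dav} provides the nonsmooth correction that does improve the rate.

Three questions are not settled here.
\begin{enumerate}
\item Does a two-term law hold for variable coefficients that have a limit along the horn, as in the last example of \cite{ASST}?
\item Does Theorem \ref{thm:rough} extend to $\beta<1/2$ for all elliptic block symbols? Our proof would need a quantitative form of \eqref{eq:loss}.
\item What is the true order of the remainder in \eqref{eq:two}? We do not claim that our exponent is optimal.
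\end{enumerate}

\end{document}
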